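# A fixed-parameter algorithm for the Rural Postman Problem with convex or concave traversal costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The binary formulation of the Rural Postman Problem (RPP) has separate variables for the first and the second traversal of each non-required edge. We study linear optimization over its polytope when the required edges form $k$ connected components. The known algorithms for small $k$ need the two traversals to have the same cost.

We allow arbitrary integer costs on every edge that meets a required vertex. If the remaining edges all have non-negative convex costs, an optimal tour can be found by a randomized algorithm in time $2^k$ times a polynomial in the size of the graph and the largest absolute cost. If they all have non-negative concave costs, the same holds with $5^k$. In particular, the existence of a closed trail through a prescribed set of edges can be decided in randomized time exponential only in the number of components of that set. Improving the base 2 would refute the Set Cover Conjecture. For the same cost classes we obtain an approximate separation algorithm and, when no edge has negative cost, an approximation scheme.

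**Keywords:** Rural Postman Problem, closed trail, T-join, fixed-parameter algorithm, separation.

## 1 Introduction

In an arc routing problem a vehicle must serve some of the links of a network, and it uses other links to move between them. The basic single-vehicle model is the Rural Postman Problem (RPP) of Orloff [16], which asks for a cheapest closed walk containing a given set $E_R$ of required edges. It is NP-hard [14], but it reduces to a matching problem when $E_R$ is connected [9]. Its difficulty is therefore measured by the number $k$ of components formed by $E_R$, which can be small even in a very large network.

Corberán, Plana, Sanchis and Segura [4] (see also [5]) study a formulation, the 1-RPP, with binary variables $x_e$ and $y_e$ for the first and the second traversal of each non-required edge. These variables come from the Maximum Benefit Chinese Postman Problem (MBCPP) [3]. They prove that connectivity, parity, p-connectivity and K-C inequalities induce facets of the resulting polytope under suitable conditions.

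A linear function on this polytope, $\sum (a_ex_e+b_ey_e)$, prices the two traversals separately. A high price $b_e$ models a street that may be used only once, or a benefit that is collected only once. A low price $b_e$ appears in the left-hand sides of the parity, p-connectivity and K-C inequalities. In this paper we ask whether a small $k$ still makes optimization easy for such functions.

For the classical objective $a_e=b_e\ge 0$ the answer is known. Frederickson's method [11] takes time $|V|^{O(k)}$. Gutin, Wahlström and Yeo [13] gave a randomized algorithm whose running time is $2^k$ times a polynomial, for polynomially bounded costs. Both methods replace deadheading by shortest paths between required vertices, as does the recent approximation algorithm of [15].

This step fails when $a_e\neq b_e$. If the second traversal is dearer, the paths compete for edges, and if it is cheaper, they gain by sharing them. For routes without repetitions, the algorithms of Björklund, Husfeldt and Taslaman [2] and of Wahlström [19] find a cycle through specified elements, but their time is exponential in the number of those elements. We know of no earlier algorithm for a closed trail through $E_R$ that is polynomial for every fixed $k$.

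We show that the problem is solvable in randomized time $2^{O(k)}$ times a polynomial in the size of the graph and the largest absolute cost, under one condition. The edges with no required end must either all satisfy $0\le a_e\le b_e$ or all satisfy $|b_e|\le a_e$. The other edges may have costs of any sign. Exceptions to the condition are allowed, at the price of a constant factor for each vertex needed to cover them.

The main step is a sum of products of two perfect matching polynomials. The two matchings describe two systems of paths that are chosen independently and may overlap. We prove that every term either cancels or yields a feasible solution, at no greater cost, once the shared edges are erased.

Several ingredients are borrowed. Cancelling disconnected solutions by counting two-colourings modulo 2 is the Cut&Count idea of Cygan et al. [7]. Sums of Pfaffians or determinants were used for routing in [13] and [19]. Our exchange argument resembles the switching lemma of Griffiths, Hurst and Sherman [12]. For concave costs we add a recursion in the style of Dreyfus and Wagner [8].

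Section 2 states the main theorem and rewrites the problem in terms of T-joins. Section 3 solves the T-join problem on which everything rests. Sections 4 and 5 deal with convex and concave costs, respectively. Section 6 treats large costs and separation, and Section 7 gives some conclusions.

## 2 The 1-RPP with general costs

Let $G=(V,E)$ be an undirected loopless multigraph with $E=E_R\cup E_{NR}$ and a depot. Let $V_R$ consist of the depot and the ends of the required edges. Let $k$ be the number of components of $(V_R,E_R)$, and let $T$ be the set of vertices of odd degree in $E_R$. A *T-join* is an edge set whose odd-degree vertices are exactly those of $T$. In [4] each required edge has a non-required parallel edge. We allow this but do not need it.

A *tour* is a binary vector $(x,y)$ indexed by $E_{NR}$, with $x\ge y$, such that the following multigraph is even and connected: it has the depot, the required edges, and $x_e+y_e$ copies of each $e\in E_{NR}$. The convex hull of the tours is 1-RPP$(G)$, with the constant coordinates of the required edges omitted. Given integers $a_e,b_e$ of absolute value at most $W$, we want a tour minimizing

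$$\sum_{e\in E_{NR}}(a_ex_e+b_ey_e).\tag{1}$$

An edge is *convex* if $0\le a_e\le b_e$, and *concave* if $|b_e|\le a_e$. In both cases $a_e\ge0$ and $a_e+b_e\ge 0$.

Fix a set $U$ with $V_R\subseteq U\subseteq V$. An edge is *inner* if it has no end in $U$. The *clusters* are the components of the graph on $U$ formed by the required edges and by the non-required edges that have both ends in $U$ and $a_e+b_e\le0$. At most $k$ clusters meet $V_R$, and we call them *mandatory*. Let $q$ be the number of other clusters. Each cluster contains an even number of vertices of $T$. The basic case is $U=V_R$, where $q=0$.

The notation $O^*$ hides a factor polynomial in the size of the graph and in $W$. A *randomized algorithm* is one whose answer is correct with probability at least $2/3$.

**Theorem 1** *Given $G$, the costs and $U$, a randomized algorithm finds a tour minimizing (1), or reports that no tour exists,*

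*(a) in time $O^*(2^k3^q)$ and space $O^*(1)$, if all inner edges are convex;*

*(b) in time $O^*(5^k6^q)$, if all inner edges are concave.*

**Note 1** If no edge joins two vertices of $V\setminus V_R$, part (a) with $U=V_R$ applies to every objective function. In an arbitrary graph, Theorem 1 with $U=V_R$ covers all costs with $a_e\ge 0$ and $b_e=\mu a_e$, for any common ratio $\mu\ge-1$.

We first separate the cost of parity from the cost of connectivity. For $e\in E_{NR}$ let

$$m_e=\min\{0,a_e+b_e\},\qquad w_e=a_e-m_e,\qquad \lambda_e=a_e+b_e-m_e\ge0 .$$

From now on every inner edge is convex or concave. An inner edge then has $m_e=0$, $w_e=a_e\ge0$ and $\lambda_e=a_e+b_e$.

Let $\mathcal C$ be a set of clusters that includes the mandatory ones. Let $G_{\mathcal C}=(V_{\mathcal C},E_{\mathcal C})$ be obtained from $(V,E_{NR})$ by deleting the vertices of all other clusters. Define the following problem.

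> $P(\mathcal C)$: minimize $w(J)+\lambda(Y)$ over $J,Y\subseteq E_{\mathcal C}$, where $J$ is a T-join and $J\cup Y$ connects the clusters of $\mathcal C$ after each of them is shrunk to a vertex.

**Theorem 2** *The minimum of (1) equals $\min_{\mathcal C}\big(m(E_{\mathcal C})+\operatorname{opt}P(\mathcal C)\big)$. An optimal tour is obtained in polynomial time from a solution attaining this minimum.*

**Proof:** Given a tour, let $\mathcal C$ be the set of clusters it meets. Let $J$ and $Y$ be the non-required edges it traverses once and twice, respectively. Then $(J,Y)$ is feasible for $P(\mathcal C)$. An edge of $J$ costs $m_e+w_e$, an edge of $Y$ costs $m_e+\lambda_e$, and an unused edge costs $0\ge m_e$. So the tour costs at least $m(E_{\mathcal C})+w(J)+\lambda(Y)$.

Conversely, let $(J,Y)$ be feasible for $P(\mathcal C)$. Take the required edges and one copy of each edge of $J$. Add two copies of each $e\in E_{\mathcal C}\setminus J$ for which $e\in Y$ or $a_e+b_e\le0$. This multigraph is even and costs at most $m(E_{\mathcal C})+w(J)+\lambda(Y)$.

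It contains all the edges that define the clusters of $\mathcal C$, so these clusters lie in a single component. The other components contain only inner edges. Deleting them does not increase the cost and leaves a tour. ∎

## 3 Connecting T-joins

We solve $P(\mathcal C)$ through the following *Connecting Join Problem* (CJP). Its data are:

- a loopless multigraph $\Gamma$ with disjoint non-empty vertex sets $C_1,\dots,C_r$, $r\ge1$, again called clusters;
- a set $T\subseteq C_1\cup\dots\cup C_r$ with every $|T\cap C_i|$ even;
- integer edge weights $w_e$, with $w_e\ge0$ whenever $e$ has no end in a cluster;
- a set $\Lambda$ of $\ell$ labels, and a cost $h(A,v)\in\mathbb Z\cup\{\infty\}$ for each non-empty $A\subseteq\Lambda$ and each vertex $v$.

A solution consists of a T-join $J$ and a list of *attachments* $(A_j,v_j)$ of finite cost whose sets $A_j$ partition $\Lambda$. After the clusters are shrunk, all clusters and all vertices $v_j$ must lie in one component of $(V(\Gamma),J)$. The cost is $w(J)+\sum_jh(A_j,v_j)$. Labels are needed only in Section 5, and the reader may first take $\Lambda=\emptyset$.

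**Theorem 3** *Suppose that all finite costs have absolute value at most $W$. The CJP can be solved with error probability at most $\delta$ in time $2^{r+\ell}+3^\ell$ times a polynomial in $|\Gamma|$, $\ell$, $W$ and $\log(1/\delta)$. If $\ell=0$, the space used is bounded by such a polynomial.*

**Proof:** Add $\ell$ loops at each vertex of $\Gamma$. They will carry the attachments. Build a graph $H$ as follows.

- For each edge or loop $e$, take a path on four new vertices. Its two end vertices are *ports*, one at each end of $e$.
- For each $v\in T$, add one extra port at $v$.
- Join every two ports at the same vertex of $\Gamma$ by an edge, called a *turn*.

For $X\subseteq\{1,\dots,r\}$, write $\bar X$ for its complement. Let $H_X$ be obtained from $H$ by deleting the turns and the extra ports at the vertices of the clusters $C_i$, $i\in\bar X$.

Consider a perfect matching $M$ of $H_X$. On the path of $e$, either $M$ contains the two outer edges, or it contains the middle edge and covers both ports by turns. In the second case we say that $M$ *uses* $e$. Nothing used by $M$ is incident with a cluster $C_i$, $i\in\bar X$. Since turns cover ports in pairs, the odd-degree vertices of the used edges are those of $T\cap\bigcup_{i\in X}C_i$.

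A *configuration* consists of:

- a set $X$ with $1\in X$;
- a perfect matching $M_1$ of $H_X$ and a perfect matching $M_2$ of $H_{\bar X}$;
- for $i=1,2$ and each loop $e$ used by $M_i$, a non-empty set $A_{i,e}\subseteq\Lambda$.

We require the sets $A_{i,e}$ to partition $\Lambda$ and each $h(A_{i,e},v_e)$ to be finite, where $v_e$ is the vertex of the loop. The pairs $(A_{i,e},v_e)$ are the attachments of the configuration. Let $J_i$ be the set of non-loop edges used by $M_i$. The cost of the configuration is

$$w(J_1)+w(J_2)+\sum_{i,e} h(A_{i,e},v_e).$$

Introduce a variable $z_f$ for each edge $f$ of $H$, and a variable $z_{e,j}$ for each loop $e$ and label $j$. The monomial of the configuration is

$$\prod_{f\in M_1}z_f\ \prod_{f\in M_2}z_f\ \prod_{i,e}\ \prod_{j\in A_{i,e}}z_{e,j}.$$

Let $F_c$ be the sum over $GF(2)$ of the monomials of all configurations of cost $c$. Let $c^*$ be the optimum of the CJP, with $c^*=\infty$ if there is no solution.

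**(a) If $c<c^*$, then $F_c=0$.** Take a configuration of cost $c$ and put $J=J_1\triangle J_2$. This is a T-join. Each cluster is avoided by one of the two matchings, so an edge of $J_1\cap J_2$ has no end in a cluster and has non-negative weight. Hence $w(J)\le w(J_1)+w(J_2)$.

As $c<c^*$, the join $J$ with the attachments of the configuration is not a solution. So, with the clusters shrunk, some component of $(V(\Gamma),J)$ avoids $C_1$ and contains a cluster or the vertex of an attachment. Let $S\subseteq V(\Gamma)$ be the vertex set of such a component. If there are several, choose the one containing the first vertex in a fixed order.

Exchange $M_1$ and $M_2$ on the turns at the vertices of $S$ and on the paths of the edges and loops lying inside $S$. Move the label sets together with their loops. Replace $X$ by $X'=X\triangle\{i:C_i\subseteq S\}$.

The result is a configuration. Indeed, an edge with exactly one end in $S$ is not in $J$, so it is used by both matchings or by neither. Its port in $S$ is therefore covered by a turn in both matchings, or by the same outer edge in both. It remains covered exactly once in each. The turns and extra ports of a cluster inside $S$ pass from one matching to the other, as $X'$ requires. Finally, $1\in X'$.

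The exchange preserves the cost, the monomial, $J$ and the list of attachments. It therefore preserves $S$, and applying it twice restores the configuration. It has no fixed point, because either $X$ changes or a label passes from one matching to the other. Thus the configurations of cost $c$ cancel in pairs.

**(b) If $c^*$ is finite, then $F_{c^*}\ne0$.** Take an optimal solution. A component of $J$ that contains no cluster vertex is even and has non-negative weight, so we may assume that there is none. Represent the attachments by distinct loops, and let $J^+$ be $J$ together with these loops.

After the clusters are shrunk, $J^+$ forms a connected graph that contains all of them. This graph is even because each $|T\cap C_i|$ is even. Fix an Euler tour of it, which is empty if $J^+=\emptyset$.

Take $X=\{1,\dots,r\}$ and let $M_1$ use exactly $J^+$. At a vertex outside the clusters, let its turns be those made by the Euler tour. At a vertex of a cluster, the ports still to be covered are even in number, and we pair them arbitrarily. Let $M_2$ use nothing. With the given label sets, this is a configuration of cost $c^*$.

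Let a configuration with data $X',M_1',M_2'$ have the same monomial. Each member of $J^+$ is used by exactly one of $M_1',M_2'$, and nothing else is used. Give it colour 1 or 2 accordingly. Give $C_i$ colour 1 if $i\in X'$, and colour 2 otherwise.

Every turn of $M_1$ belongs to $M_1'$ or to $M_2'$, so two members of $J^+$ joined by a turn have the same colour. Also, a member of $J^+$ incident with a cluster has the colour of that cluster. Following the Euler tour, we find that all members of $J^+$ and all clusters have the colour of $C_1$, which is 1.

Hence $X'=X$ and $M_2'=M_2$, and therefore $M_1'=M_1$. The variables $z_{e,j}$ determine the label sets. The monomial thus occurs exactly once in $F_{c^*}$.

**(c) Evaluation.** Let $s$ and $t$ be two more variables, and let $B\subseteq\Lambda$. Give each edge $f$ of $H$ the weight $z_f$. If $f$ is the middle edge of a non-loop edge $e$, multiply this weight by $t^{w_e}$. If $f$ is the middle edge of a loop $e$, multiply it by

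$$\sum_{\emptyset\ne A\subseteq B}s^{|A|}\,t^{h(A,v_e)}\prod_{j\in A}z_{e,j},\tag{2}$$

where terms of infinite cost are omitted. Let $Q_{X,B}$ be the sum, over the perfect matchings of $H_X$, of the products of their edge weights. Then $F_c$ is the coefficient of $s^\ell t^c$ in

$$\sum_{B\subseteq\Lambda}\ \sum_{X\ni1}Q_{X,B}\,Q_{\bar X,B}.\tag{3}$$

This is inclusion–exclusion as in [1]. A choice of label sets with union $A$ is counted $2^{\ell-|A|}$ times, so it survives only if $A=\Lambda$. The exponent $\ell$ of $s$ then forces the sets to be disjoint.

Substitute independent uniform elements of a field $GF(2^\beta)$ for the variables $z$. In characteristic 2, $Q_{X,B}$ is the Pfaffian of the weighted adjacency matrix of $H_X$, that is, the square root of its determinant [18]. For given values of $s$ and $t\neq 0$, all sums (2) are computed in $3^\ell$ times polynomial time. Then (3) needs $O(2^{r+\ell})$ determinants. The exponents of $s$ and $t$ lie in a range of polynomial length, so interpolation recovers all coefficients.

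Return the least $c$ whose coefficient is non-zero, or $\infty$ if there is none. By (a), the answer is at least $c^*$. By (b) and the Schwartz–Zippel lemma [17], it differs from $c^*$ with probability at most $(|V(H)|+\ell)/2^\beta$. We take $\beta$ large enough for this bound and for the interpolation.

To find a solution, examine the edges of $\Gamma$ in turn and delete each one whose removal leaves the optimum unchanged. The edges that remain form the join of an optimal solution. The best attachments for it are found by dynamic programming over the subsets of $\Lambda$, in $3^\ell$ times polynomial time. ∎

**Note 2** The running time depends only polynomially on $\log(1/\delta)$. We can therefore make $2^{O(|V|)}$ calls to this algorithm with total error probability below $1/3$, at a polynomial cost per call. We use this below without further mention.

## 4 Convex costs

With convex costs, a second traversal can be treated as a separate edge.

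**Proof of Theorem 1(a):** Fix $\mathcal C$. We build a CJP without labels from $G_{\mathcal C}$, with the clusters of $\mathcal C$, the same set $T$ and the weights $w$.

- To each inner edge $e$, whose weight is $a_e$, add a parallel edge of weight $b_e$.
- For each other edge $e=uv$, with $u\in U$, add a new vertex $u_e$ to the cluster of $u$. Join $u_e$ to $v$ by two parallel edges, of weights $0$ and $\lambda_e$.

Let $(J,Y)$ be feasible for $P(\mathcal C)$. As $\lambda\ge0$, we may assume that $J\cap Y=\emptyset$. For each $e\in Y$, add to $J$ both copies of $e$ if $e$ is inner, and the two edges at $u_e$ otherwise. This gives a solution of the CJP of cost $w(J)+\lambda(Y)$.

Conversely, let $J'$ be a solution of the CJP. For an inner edge $e$, put $e$ in $Y$ if $J'$ contains both copies, and put it in $J$ if $J'$ contains exactly one. In the latter case $J'$ pays at least $a_e$, because $b_e\ge a_e$.

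For any other edge $e$, put $e$ in $J$ if $e\in J'$. Since $u_e\notin T$, the set $J'$ contains both edges at $u_e$ or neither. Put $e$ in $Y$ if it contains both. The pair $(J,Y)$ is feasible for $P(\mathcal C)$ and costs no more than $J'$.

By Theorem 3, $P(\mathcal C)$ is solved in time $O^*(2^{|\mathcal C|})$. The sum of $2^{|\mathcal C|}$ over all $\mathcal C$ is at most $2^k3^q$, and Theorem 2 completes the proof. ∎

**Note 3** A second traversal of $e$ is forbidden by setting $b_e=4|E|W+1$, which keeps convex edges convex. Suppose that this is done for every non-required edge and that no parallel copies of required edges are added. The tours of interest are then the closed trails that contain $E_R$ and the depot. For non-negative lengths, a shortest one is found in randomized time $O^*(2^k)$, however large $E_R$ is.

**Note 4** The MBCPP is the case $E_R=\emptyset$, with $-a_e$ and $-b_e$ the net benefits of the two traversals. Suppose that the second benefit never exceeds the first. Let $U$ contain the depot and at least one end of each edge with positive first benefit. All inner edges are then convex, and the problem is solved in randomized time $O^*(3^q)$.

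Some restriction on negative costs is necessary. Take a cubic graph with $E_R=\emptyset$, with $a_e=-1$ for all $e$ and with second traversals forbidden. Then $k=1$, and the optimum is $-|V|$ exactly when the graph is Hamiltonian. It also matters that the graph is undirected, since finding a directed closed trail through two given arcs is NP-complete [10].

The base of the exponential in Theorem 1(a) is tied to the Set Cover Conjecture [6]. That conjecture excludes, for every $\varepsilon>0$, an algorithm for Set Cover on $n$ elements with running time $(2-\varepsilon)^n$ times a polynomial. We refer to its version for randomized algorithms.

**Theorem 4** *Suppose that (1) can be minimized in time $O^*((2-\varepsilon)^k)$ when $V=V_R$ and all non-required edges are convex. Then Set Cover on $n$ elements can be solved in time $(2-\varepsilon)^n$ times a polynomial.*

**Proof:** Let the sets be $S_1,\dots,S_N\subseteq\{1,\dots,n\}$, all non-empty. For each $S_j$, take a cycle of non-required edges through new vertices: two of type 0, and one of type $i$ for each $i\in S_j$. One edge of the cycle has $a_e=1$, the others have $a_e=0$, and all have $b_e=N+1$.

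For $i=0,\dots,n$, join the vertices of type $i$ and three further vertices by a cycle of required edges. Put the depot on the cycle of type 0. If parallel copies of the required edges are wanted, give them $a_e=b_e=N+1$.

Here $k=n+1$ and $T=\emptyset$. By parity, a tour of cost at most $N$ traverses the cycle of each $S_j$ either completely, once, or not at all. Such a choice of cycles is connected exactly when the chosen sets form a cover. Its cost is the number of these sets. ∎

## 5 Concave costs

Suppose now that all inner edges are concave, so that

$$0\le\lambda_e\le2w_e\qquad\text{for every inner edge }e.\tag{4}$$

A solution may now consist of several pieces joined by cheap doubled edges, and we build it piece by piece.

Fix $\mathcal C$, and let $d$ be the distance in $G_{\mathcal C}$ for the lengths $\lambda$. For $X\subseteq\mathcal C$, let $T_X$ be the part of $T$ that lies in the clusters of $X$. Let $E_X$ be the set of edges of $G_{\mathcal C}$ with no end in a cluster of $\mathcal C\setminus X$.

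For $X\ne\emptyset$ and $v\in V_{\mathcal C}$, an *$(X,v)$-pair* consists of a $T_X$-join $J\subseteq E_X$ and a set $Y\subseteq E_{\mathcal C}$. We require that $J\cup Y$ connects $v$ and all clusters of $X$, after the clusters of $X$ are shrunk. Let $h(X,v)$ be the least value of $w(J)+\lambda(Y)$ over these pairs. If $v$ is the depot, then $\operatorname{opt}P(\mathcal C)=h(\mathcal C,v)$.

For $X_0\subseteq X$ and $u\in V_{\mathcal C}$, let $g(X,X_0,u)$ be the optimum of the following CJP.

- The graph is $(V_{\mathcal C},E_{X_0})$, with weights $w$ and odd set $T_{X_0}$.
- The clusters are those of $X_0$, together with $\{u\}$ if $u$ lies in none of them.
- The label set is $X\setminus X_0$. Attaching $A$ at $v'$ costs $h(A,v')$ if $A\ne X$, and $\infty$ if $A=X$.

An edge of this graph with no end in its clusters is inner, so its weight is non-negative, as the CJP requires.

**Theorem 5** *If all inner edges are concave, then*

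$$h(X,v)=\min\{\,d(v,u)+g(X,X_0,u)\ :\ u\in V_{\mathcal C},\ X_0\subseteq X\,\}.\tag{5}$$

**Proof:** (a) We first show that the left-hand side is at most the right-hand side. Take a solution of the CJP, with join $J_0$ and attachments $(A_j,v_j)$, $j\ge1$. Take an optimal $(A_j,v_j)$-pair $(J_j,Y_j)$ for each $j\ge 1$, and a shortest path $Y_0$ from $v$ to $u$. Define

$$J=J_0\triangle J_1\triangle\cdots,\qquad Y=\bigcup_{j\ge0}Y_j\ \cup\ \Big(\bigcup_{j\ge0}J_j\setminus J\Big).$$

Then $J$ is a $T_X$-join contained in $E_X$. The set $J\cup Y$ contains all the $J_j$ and $Y_j$, so $(J,Y)$ is an $(X,v)$-pair.

The sets $X_0,A_1,A_2,\dots$ are disjoint, so an edge that lies in two of the joins $J_j$ is inner. Such an edge was charged at least $2w_e$. It is now charged $w_e$ or $\lambda_e$ instead, which by (4) is no more. So $(J,Y)$ costs at most $d(v,u)$ plus the cost of the CJP solution.

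(b) For the reverse inequality, choose an optimal $(X,v)$-pair with $|J|$ minimum and, subject to this, with $|Y|$ minimum. Shrink the clusters of $X$. All edges of $J\cup Y$ lie in the component of $v$, because any other component could be deleted without increasing the cost.

Within this component, call the components of $J$ *pieces*. A single vertex may be a piece. By minimality, $Y$ forms a tree on the pieces. Root it at the piece that contains $v$.

A piece without a cluster of $X$ is an even graph all of whose edges are inner. Such a piece is not a leaf, since otherwise it could be deleted together with its edge of $Y$.

Suppose that a piece without a cluster has exactly one child and has at least one edge. Let $\alpha$ be the vertex at which it is entered from its parent, with $\alpha=v$ for the root. Let $\alpha'$ be the vertex at which it is left for its child. An Euler tour of the piece splits into two trails between $\alpha$ and $\alpha'$, one of which is empty if $\alpha=\alpha'$. Remove the piece from $J$ and add to $Y$ the trail of smaller $w$-weight. By (4) the cost does not increase, and $|J|$ decreases. This is a contradiction, so every such piece is a single vertex.

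Descend from the root to the first piece $Z$ that contains a cluster of $X$ or has at least two children. The part of the solution above $Z$ is a path in $Y$ from $v$ to a vertex $u$ of $Z$. It costs at least $d(v,u)$.

Let $X_0$ be the set of clusters in $Z$. For the $j$th child of $Z$, let $A_j$ be the set of clusters in its subtree. Let $v_j$ be the end in $Z$ of the edge of $Y$ that leads to this child. The sets $A_j$ are non-empty and partition $X\setminus X_0$. By the choice of $Z$, none of them equals $X$.

The subtree of the $j$th child, together with the edge leading to it, is an $(A_j,v_j)$-pair. It therefore costs at least $h(A_j,v_j)$. The edges of $Z$, with the attachments $(A_j,v_j)$, form a solution of the CJP that defines $g(X,X_0,u)$. Adding the costs of these disjoint parts gives $h(X,v)\ge d(v,u)+g(X,X_0,u)$. ∎

**Proof of Theorem 1(b):** The right-hand side of (5) involves $h(A,\cdot)$ only for proper subsets $A$ of $X$. We can therefore compute $h$ in order of increasing $|X|$, and part (a) of the last proof constructs the corresponding pairs. All finite values of $h$ are $O(|E|W)$ in absolute value.

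By Theorem 3, the time spent on one set $\mathcal C$ is, up to a polynomial factor,

$$\sum_{X_0\subseteq X\subseteq\mathcal C}\big(2^{|X|}+3^{|X\setminus X_0|}\big)=2\cdot5^{|\mathcal C|}.$$

Summing over $\mathcal C$ gives $O^*(5^k6^q)$, and Theorem 2 completes the proof. ∎

## 6 Large costs and separation

In this section $U=V_R$. Let $\kappa=2$ in the convex case and $\kappa=5$ in the concave case. We first remove the dependence on $W$, at the price of an arbitrarily small relative error.

**Theorem 6** *Suppose that $a_e\ge0$ and $a_e+b_e\ge0$ for all $e\in E_{NR}$, and that the inner edges are all convex or all concave. Let the costs be integers given in binary, and let $0<\varepsilon\le1$. If a tour exists, a randomized algorithm finds one of cost at most $1+\varepsilon$ times the minimum of (1). Its running time is $\kappa^k$ times a polynomial in the input length and $1/\varepsilon$.*

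**Proof:** Let OPT be the minimum. By trying all relevant powers of 2, we may assume that we know the least power $\gamma\ge\max\{\mathrm{OPT},1/2\}$. Put $\eta=\varepsilon\gamma/(2|E|)$ and $D=\lceil2|E|/\varepsilon\rceil+|E|+1$.

Divide by $\eta$ the cost $a_e$ of one traversal and the cost $a_e+b_e$ of two. Round both down in the convex case, and both up in the concave case. Truncate the first at $D$ and the second at $2D$. Convexity, or concavity, of the inner edges is preserved, so Theorem 1 applies with $W\le2D$.

An optimal tour has rounded cost at most $\gamma/\eta+|E|<D$. Hence the tour returned pays no truncated value. Its true cost is at most $\mathrm{OPT}+|E|\eta=\mathrm{OPT}+\varepsilon\gamma/2$. This is at most $(1+\varepsilon)\mathrm{OPT}$ if $\mathrm{OPT}\ge1$. If $\mathrm{OPT}=0$, it is less than 1, so the cost is 0. ∎

We now return to the polytope, which we assume to be non-empty. Let $n=2|E_{NR}|$. Let $\mathcal K$ be the set of vectors $(a,b)\in[-1,1]^n$ for which all inner edges are convex, or the set of those for which all inner edges are concave.

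**Theorem 7** *Let $\zeta\in[0,1]^n$ be rational and let $\varepsilon>0$. In time $\kappa^k$ times a polynomial in the input length and $1/\varepsilon$, a randomized algorithm does one of the following:*

*(a) it finds a valid inequality for 1-RPP$(G)$ that is violated by $\zeta$; or*

*(b) it finds a convex combination $\bar\tau$ of tours such that $c\cdot(\bar\tau-\zeta)\le\varepsilon$ for all $c\in\mathcal K$.*

*In case (b), no valid inequality $c\cdot(x,y)\ge c_0$ with $c\in\mathcal K$ is violated by more than $\varepsilon$. If there are no inner edges, then also $\|\bar\tau-\zeta\|_1\le\varepsilon$.*

**Proof:** We use projected gradient steps, as in [20]. Let $W=\lceil2n/\varepsilon\rceil$ and $c^1=0$. For $i=1,\dots,W^2$, round the entries of $c^i$ towards zero to multiples of $1/W$. The resulting vector $\hat c^i$ lies in $\mathcal K$. By Theorem 1, find a tour $\tau^i$ minimizing $\hat c^i$, and put $\sigma^i=\tau^i-\zeta$.

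If $\hat c^i\cdot\sigma^i>0$, return the inequality $\hat c^i\cdot(x,y)\ge\hat c^i\cdot\tau^i$. Otherwise $c^i\cdot\sigma^i\le n/W$, and we let $c^{i+1}$ be the projection of $c^i+\sigma^i/W$ onto $\mathcal K$. This projection is easy to compute, because $\mathcal K$ is a product of triangles and squares.

For every $c\in\mathcal K$ we have

$$\|c^{i+1}-c\|^2\le\|c^i-c\|^2-\frac2W(c-c^i)\cdot\sigma^i+\frac n{W^2}.$$

If no inequality is returned, summing over $i$ gives $\sum_i(c-c^i)\cdot\sigma^i\le nW$. The average $\bar\tau$ of the tours $\tau^i$ then satisfies $c\cdot(\bar\tau-\zeta)\le2n/W\le\varepsilon$.

The last two assertions follow because $\bar\tau$ satisfies every valid inequality, and because $\mathcal K=[-1,1]^n$ when there are no inner edges. ∎

**Note 5** Up to scaling, the concave set $\mathcal K$ contains the left-hand sides of the connectivity inequalities (20) of [4]. It also contains those of the parity, p-connectivity and K-C inequalities (23), (29) and (33) of [4] whenever, in the notation used there, $F\subseteq E_R$ and $\mathcal N=\emptyset$. Indeed, their coefficient pairs are multiples of $(1,-1)$ or have the form $(j,2-j)$ with $j\ge1$. When $V=V_R$, Theorem 7 covers every facet of the polytope, whether or not it belongs to a known family.

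## 7 Conclusions

We have shown that a small number of required components keeps the RPP tractable when the two traversals of an edge have different prices, provided that the edges with no required end are all convex or all concave. This covers closed trails through prescribed edges, costs of any sign at required vertices, and an approximate form of separation over the polytope of [4]. For convex costs, the factor $2^k$ is the one known for the classical objective, and its base cannot be lowered under the Set Cover Conjecture.

Two limitations remain. First, our exact algorithms are randomized and depend polynomially on the largest cost, as does the algorithm of [13] for the classical objective.

Second, we have not settled the case of non-negative costs in which convex and concave edges are mixed among the edges with no required end. Theorem 1 handles it only by adding to $U$ a vertex cover of one of the two kinds. The proof of Theorem 5 repairs overlapping pieces by doubling the shared edges, which needs concavity. The exchange in Theorem 3 works for exactly two matchings. Whether the mixed case is fixed-parameter tractable in $k$ alone is left open.
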